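# Privately Computing Distance Sums with One Fourier Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Lin, Mahabadi, Silwal and Tarnawski (ICLR 2024) gave differentially private data structures that approximate $\sum_{x\in X}\|x-y\|$ at any query $y$, for the $\ell_1$ and $\ell_2$ norms. Their proof and its later simplification rest on a noisy binary tree. We give a shorter proof of a stronger statement, using only the Fourier series of $|t|$ and one application of the Laplace mechanism. For $X\subset[0,R]^d$, the expected $\ell_1$ error is at most $11Rd^{1.5}/\varepsilon$, with no relative error and no logarithmic factor. This is optimal up to the constant among purely additive guarantees. The $\ell_2$ bound follows by a random projection.

## 1 Introduction

Private learning pipelines often need to know how close a public or synthetic point is to a sensitive dataset. Backurs et al. [1] isolated this step as a data structure problem. Given $X\subset\mathbb R^d$ and a function $f$, one must publish a private summary from which $\sum_{x\in X}f(x,y)$ can be estimated for every $y$.

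Their main theorem, the first in their introduction, solves this problem for the $\ell_1$ and $\ell_2$ distances with additive error at most polylogarithmic in $|X|$. We show that the theorem needs no tree and no range queries. It is enough to publish noisy sums of sines and cosines.

### 1.1 Our Results

**Definitions.** The size $n=|X|$ is public. Two datasets are neighbors if one arises from the other by replacing a single point.

**Definition 1.1** ([2]). A randomized algorithm $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]$ for all neighbors $X,X'$ and all events $O$.

**Function release.** The whole data structure is the output of an $\varepsilon$-DP algorithm, so queries cost no further privacy. Accuracy is measured at each fixed query, as in [1].

**Definition 1.2** (Error notation). An estimate $A$ of a true value $A'$ has error $(M,B)$ if $\mathbb E|A-A'|\le(M-1)A'+B$.

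**Theorem 1.3** (Main theorem; see Theorem 4.6 and Corollary 6.2). *Let $\varepsilon>0$ and $\alpha\in(0,1)$.*

1. *For $X\subset[0,R]^d$, there is an $\varepsilon$-DP data structure that estimates $\sum_{x\in X}\|x-y\|_1$ for any $y\in\mathbb R^d$, with error $(1,\,11Rd^{1.5}/\varepsilon)$ and query time $O(d)$.*
2. *For $X$ in a public Euclidean ball of radius $R$, there is an $\varepsilon$-DP data structure that estimates $\sum_{x\in X}\|x-y\|_2$ for any $y\in\mathbb R^d$, with error $\big(1+\alpha,\,O\big(\frac{R\sqrt{\log(2/\alpha)}}{\varepsilon\alpha}\big)\big)$ and query time $O(d/\alpha^2)$.*

| | $\ell_1$ error | $\ell_2$ error |
|---|---|---|
| Backurs et al. [1] | $\big(1+\alpha,\ \tilde O(\frac{Rd^{1.5}}{\varepsilon\sqrt\alpha})\big)$ | $\big(1+\alpha,\ \tilde O(\frac{R}{\varepsilon\alpha^{1.5}})\big)$ |
| Liu et al. [3] | $\big(1,\ \tilde O(\frac{Rd^{1.5}}{\varepsilon})\big)$ | $\big(1+\alpha,\ \tilde O(\frac{R}{\varepsilon\alpha})\big)$ |
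| Theorem 1.3 | $\big(1,\ \frac{11Rd^{1.5}}{\varepsilon}\big)$ | $\big(1+\alpha,\ O(\frac{R\sqrt{\log(2/\alpha)}}{\varepsilon\alpha})\big)$ |

*Table 1. The notation $\tilde O$ hides logarithmic factors, including powers of $\log n$. The $\ell_2$ entry for [3] is what its $\ell_1$ bound gives through a Gaussian embedding.*

**Discussion.** Since $\log(2/\alpha)=O(1/\alpha)$, Theorem 1.3 implies both bounds of [1] for all parameter values. The query times are no worse: the $\ell_2$ construction of [1] also applies a dense Gaussian matrix with at least $1/\alpha^2$ rows.

As in the proofs of [1], "bounded diameter" means that the data lie in a known region of that diameter. This is unavoidable. Otherwise, infinitely many datasets, any two at most $n$ replacements apart, would require disjoint ranges of answers at $y=0$, contradicting group privacy.

We add two short complements, neither of which is needed for Theorem 1.3. Theorem 5.1 shows that the factor $d^{1.5}$ is necessary for additive error, where [1] left a gap between $d$ and $d^{1.5}$. Theorem 7.1 reproves the bound of [1] for private kernel density estimation (KDE).

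## 2 Technical Overview

**Distance queries by splitting a coefficient.** The function $|x-y|$ is a constant plus a combination of the waves $\cos k(x-y)$, with coefficients of order $k^{-2}$. Each wave is an inner product of a function of $x$ with a function of $y$. We write
$$k^{-2}=k^{-4/3}\cdot k^{-2/3},$$
giving the first factor to the data and the second to the query.

Sensitivity is the $\ell_1$ norm of the data weights. The variance of an answer is governed by the squared $\ell_2$ norm of the query weights. Both equal the convergent series $\sum k^{-4/3}$, and this is the whole argument.

**What is no longer needed.** The proof in [1] builds a tree of counts and breaks intervals into tree nodes. It then breaks a distance query into geometric intervals, and tracks noise and distortion across both decompositions. Here every query is the same linear formula in the released numbers.

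### 2.1 Outline of the Paper

Section 4 proves the $\ell_1$ bound, and Section 5 the matching lower bound. Section 6 deduces the $\ell_2$ bound. Section 7 treats kernels.

## 3 Related Work

**Distance queries.** Huang and Roth [4] obtained additive errors polynomial in $n$. Working coordinate by coordinate, and embedding $\ell_2$ into $\ell_1$, are steps that we take from [4] and [1].

The simplest earlier proof known to us is that of Liu, Hu, Reneau, Song and Liu [3], who first removed the relative error for $\ell_1$. They keep the binary tree, store a noisy count and a noisy sum at each node, and assemble an answer from the nodes beside the query's root-to-leaf path. Our proof dispenses with the tree and the path decomposition, and so also with their logarithmic loss. A one-dimensional bound with logarithmic loss also follows from the private Wasserstein approximation of [5], which relies on a multiscale construction.

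**Noisy expansions.** The general template is not new. Perturbing one factor of a factorization is the matrix mechanism [6]. Noisy trigonometric sums are used for smooth queries in [7] and for kernels in [8]. Noise that varies from one coefficient to another appears in [9, 10, 11], and in [12] for Chebyshev moments. Our observation is that the non-smooth function $|x-y|$ has enough Fourier decay for this template to give the optimal pure-DP error.

**Kernels.** Wagner, Naamad and Mishra [8] privatized random Fourier features [13], and [1] accelerated their method by projecting first. Mahabadi, Silwal and Wagner [14] have since reached query time $\tilde O(d+1/\alpha^2)$ using Brascamp–Lieb inequalities. Section 7 gives an elementary proof of the bound of [1] and does not match [14].

## 4 $\ell_1$ Distance Query

We begin in one dimension and use two textbook facts.

**Fact 4.1** (Laplace mechanism [2]). *If a vector $v(X)$ satisfies $\|v(X)-v(X')\|_1\le\Delta$ for all neighbors, then adding independent $\mathrm{Laplace}(\Delta/\varepsilon)$ noise to its entries is $\varepsilon$-DP. A $\mathrm{Laplace}(b)$ variable has mean $0$ and variance $2b^2$.*

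**Fact 4.2** (Fourier series of the triangle wave). *For $|t|\le\pi$,*
$$|t|=\frac\pi2-\frac4\pi\sum_{k=1,3,5,\dots}\frac{\cos kt}{k^2}.$$

Throughout this section, $k$ and $K$ are **odd** positive integers. Comparison with an integral gives
$$\sum_k k^{-4/3}\le1+\frac12\int_1^\infty t^{-4/3}\,dt=\frac52,\qquad \sum_{k>K}k^{-2}\le\frac12\int_K^\infty t^{-2}\,dt=\frac1{2K}.\tag{1}$$

**Remark 4.3** (Simplifications). We rescale $[0,R]$ to $[0,\pi]$ and multiply answers by $R/\pi$. We may also assume $y\in[0,\pi]$. If not, let $\bar y$ be the nearer endpoint. Every data point satisfies $|x-y|=|x-\bar y|+|\bar y-y|$, so we query $\bar y$ and add $n|\bar y-y|$.

> **Algorithm 1 (Preprocessing).** Given $X\subset[0,\pi]$, $\varepsilon$ and $K$, release for each $k\le K$
> $$c_k=k^{-4/3}\sum_{x\in X}\cos kx+\xi_k,\qquad s_k=k^{-4/3}\sum_{x\in X}\sin kx+\xi_k',$$
> where all $\xi_k,\xi_k'$ are independent $\mathrm{Laplace}(10/\varepsilon)$ variables.

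> **Algorithm 2 (Query).** Given $y\in[0,\pi]$, return
> $$A=\frac{\pi n}2-\frac4\pi\sum_{k\le K}k^{-2/3}\,(c_k\cos ky+s_k\sin ky).$$

**Lemma 4.4.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Replacing a point changes each of the two entries with index $k$ by at most $2k^{-4/3}$. By (1), the total change is at most $4\cdot\frac52=10$. Apply Fact 4.1. ∎

**Theorem 4.5.** *Let $A'=\sum_{x\in X}|x-y|$. Then $|\mathbb EA-A'|\le n/K$ and $\operatorname{Var}A\le(29/\varepsilon)^2$.*

*Proof.* Since $\cos kx\cos ky+\sin kx\sin ky=\cos k(x-y)$, we have
$$A=\sum_{x\in X}\Big(\frac\pi2-\frac4\pi\sum_{k\le K}\frac{\cos k(x-y)}{k^2}\Big)-\frac4\pi\sum_{k\le K}k^{-2/3}(\xi_k\cos ky+\xi'_k\sin ky).$$
The first term is deterministic. By Fact 4.2 and (1), it is within $n\cdot\frac4\pi\cdot\frac1{2K}\le n/K$ of $A'$. The second term has mean zero. As $\cos^2+\sin^2=1$, its variance is
$$\frac{16}{\pi^2}\cdot\frac{200}{\varepsilon^2}\sum_{k\le K}k^{-4/3}\le\frac{8000}{\pi^2\varepsilon^2}<\Big(\frac{29}\varepsilon\Big)^2.\qquad∎$$

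### 4.1 High-Dimensional $\ell_1$ Query

> **Algorithm 3.** Let $K$ be the least odd integer with $K\ge\varepsilon n$. Run Algorithm 1 independently on each of the $d$ coordinates, with parameters $\varepsilon/d$ and $K$. To answer a query, add up the $d$ one-dimensional answers.

**Theorem 4.6.** *For $X\subset[0,R]^d$, Algorithm 3 is $\varepsilon$-DP and has error $(1,10Rd^{1.5}/\varepsilon)$ at every $y\in\mathbb R^d$. With $11$ in place of $10$, it can be implemented with query time $O(d)$, space $O(dK)$ and construction time $O(d(n+K\log(2K)))$.*

*Proof.* The full released vector has sensitivity at most $10d$ and receives $\mathrm{Laplace}(10d/\varepsilon)$ noise, so it is $\varepsilon$-DP.

The $\ell_1$ distance is a sum over coordinates. The biases in Theorem 4.5 add up, and by independence so do the variances. Hence
$$\mathbb E|A-A'|\le|\mathbb EA-A'|+\sqrt{\operatorname{Var}A}\le\frac{dn}K+\sqrt d\cdot\frac{29d}\varepsilon\le\frac{30d^{1.5}}\varepsilon.$$
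Multiplying by $R/\pi$ gives the error bound.

For the running times, first round every coordinate of the data and of the query to the nearest multiple of $\pi/K$. Rounding acts on each point separately, so privacy is unaffected. In the original scale, it changes the true answer by at most $ndR/K\le Rd/\varepsilon$.

In each coordinate, one fast Fourier transform of length $2K$, applied to the histogram, now gives the sums in Algorithm 1. A second tabulates Algorithm 2 at the $K+1$ grid points. A query is then $d$ table lookups. ∎

## 5 Lower Bound for $\ell_1$ Distance Queries

The following is a packing argument in the style of Hardt and Talwar [15]. It concerns purely additive error.

**Theorem 5.1.** *Let $d\ge16$, $\varepsilon\le1$ and $n\ge d/\varepsilon$. Suppose an $\varepsilon$-DP data structure for $\ell_1$ distance queries has error $(1,T)$ for every query and every dataset of $n$ points in $[0,R]^d$. Then $T=\Omega(Rd^{1.5}/\varepsilon)$.*

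*Proof.* Rescale the box to $[-1,1]^d$ and put $r=\lfloor d/(16\varepsilon)\rfloor\ge1$. For $v\in\{\pm1\}^d$, let $X_v$ consist of $r$ copies of $v$ and $n-r$ copies of the origin. At $y\in\{\pm1\}^d$, the true answer is $F_v(y)=nd-r\langle v,y\rangle$. Measure functions on $\{\pm1\}^d$ by $\|h\|=\mathbb E_y|h(y)|$, with $y$ uniform.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. Greedy selection therefore gives a set $V$ of at least $e^{d/8}$ sign vectors, any two at Hamming distance at least $d/4$. Khintchine's inequality $\mathbb E_y|\langle a,y\rangle|\ge\|a\|_2/\sqrt3$ gives $\|F_v-F_w\|\ge r\sqrt{d/3}$ for distinct $v,w\in V$.

Suppose $4T<r\sqrt{d/3}$. Then the closed balls $B_v$ of radius $2T$ around the functions $F_v$, for $v\in V$, are disjoint. By Markov's inequality, on input $X_v$ the released function lies in $B_v$ with probability at least $1/2$.

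The all-origin dataset is $r$ replacements away from $X_v$. On that input, the released function therefore lies in $B_v$ with probability at least $e^{-\varepsilon r}/2\ge e^{-d/16}/2$. Summing over $V$ gives $1\ge e^{d/16}/2$, which is false. Thus $T\ge\frac r4\sqrt{d/3}=\Omega(d^{1.5}/\varepsilon)$. ∎

## 6 A Corollary for $\ell_2$ Distance Queries

We use the standard Gaussian embedding into $\ell_1$, clipped so that the data always land in a known box. Put
$$m=\lceil1/\alpha^2\rceil,\qquad\tau=\sqrt{8\ln(24/\alpha)},\qquad\beta=\sqrt{2/\pi}.$$
Draw independent $g_1,\dots,g_m\sim N(0,I_d)$. Define $\Phi:\mathbb R^d\to\mathbb R^m$ by letting $\Phi(z)_j$ be $\langle g_j,z\rangle$ clipped to the interval $[-\tau\|z\|_2,\tau\|z\|_2]$.

**Lemma 6.1.** *For all $x,y\in\mathbb R^d$,*
$$\mathbb E\,\Big|\frac{\|\Phi(x)-\Phi(y)\|_1}{\beta m}-\|x-y\|_2\Big|\le\alpha\|x-y\|_2.$$

*Proof.* Write $\delta=\|x-y\|_2$, $W_j=|\langle g_j,x-y\rangle|$ and $D_j=|\Phi(x)_j-\Phi(y)_j|$. The $W_j$ are independent, with mean $\beta\delta$ and second moment $\delta^2$. Therefore
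$$\mathbb E\Big|\frac1{\beta m}\sum_jW_j-\delta\Big|\le\delta\sqrt{\frac{\pi/2-1}m}\le0.76\,\alpha\delta.$$

We have $D_j=W_j$ unless $\langle g_j,x\rangle$ or $\langle g_j,y\rangle$ is clipped, an event of probability at most $4e^{-\tau^2/2}$. Clipping is $1$-Lipschitz in both the value and the threshold, and the two thresholds differ by at most $\tau\delta$. So we always have $0\le D_j\le W_j+\tau\delta$, and hence $|D_j-W_j|\le W_j+\tau\delta$. By Cauchy–Schwarz and the inequality $1+\tau\le2e^{\tau^2/8}$,
$$\mathbb E|D_j-W_j|\le(1+\tau)\delta\cdot2e^{-\tau^2/4}\le4e^{-\tau^2/8}\delta=\alpha\delta/6.$$
The lemma follows because $0.76+1/(6\beta)<1$. ∎

**Corollary 6.2.** *Part 2 of Theorem 1.3 holds.*

*Proof.* Center the ball at the origin, so that $\Phi(X)\subset[-\tau R,\tau R]^m$. Release $g_1,\dots,g_m$ together with the structure of Theorem 4.6 for $\Phi(X)$. The map $\Phi$ is independent of the data and acts on each point separately, so the release is $\varepsilon$-DP.

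To answer $y$, query $\Phi(y)$ and divide by $\beta m$. This takes time $O(dm)$. Apply Theorem 4.6 conditionally on $\Phi$, and Lemma 6.1 to each $x\in X$. The expected error is at most
$$\alpha\sum_{x\in X}\|x-y\|_2+\frac{11\cdot2\tau R\,m^{1.5}}{\varepsilon\beta m}=\alpha\sum_{x\in X}\|x-y\|_2+O\Big(\frac{R\sqrt{\log(2/\alpha)}}{\varepsilon\alpha}\Big).\qquad∎$$

Replacing $\alpha$ by $\alpha/100$ and applying Markov's inequality gives the same bound with probability $99\%$, the other form in which [1] states the result.

## 7 The Gaussian, Exponential and Cauchy Kernels

Each of these kernels has the form $\kappa(\|x-y\|_2^2)$, where $\kappa(t)=\mathbb Ee^{-St}$ for a random $S\ge0$. These representations are classical [16]:

- For $\kappa(t)=e^{-t}$, take $S=1$.
- For $\kappa(t)=e^{-\sqrt t}$, take $S=1/(2N^2)$ with $N$ standard normal.
- For $\kappa(t)=1/(1+t)$, take $S$ exponential with mean $1$.

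We follow the plan of [1]: project, then apply the mechanism of [8]. Using CountSketch [17] as the projection reduces its analysis to a second moment.

**Theorem 7.1.** *Let $\alpha\in(0,1)$ and $n\ge1/(\varepsilon\alpha^2)$. For each of these kernels, there is an $\varepsilon$-DP data structure that estimates $\frac1n\sum_{x\in X}\kappa(\|x-y\|_2^2)$ with error $(1,11\alpha)$. Its query time and space are $O(d+1/\alpha^4)$, and its construction time is $O(nd+n/\alpha^4)$.*

The hypothesis on $n$ is that of [8, Theorem 1.1], on which [1] relies. In [1] it is printed with the two exponents exchanged.

*Proof.* Let $m=\lceil1/\alpha^2\rceil$. Let $\Pi:\mathbb R^d\to\mathbb R^m$ multiply each coordinate by a random sign and add it to a uniformly random output coordinate, all independently. For a unit vector $z$, expanding the square gives
$$\mathbb E(\|\Pi z\|_2^2-1)^2=\frac4m\sum_{i<j}z_i^2z_j^2\le\frac2m.$$

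Next, $|e^{-\lambda u}-e^{-u}|\le|\lambda-1|$ for all $\lambda,u\ge0$. For $\lambda\le1$, this follows from the convexity bound $e^{-\lambda u}\le\lambda e^{-u}+1-\lambda$. For $\lambda>1$, apply that case to $1/\lambda$ and $\lambda u$. Averaging over $u=St$ gives $|\kappa(\lambda t)-\kappa(t)|\le|\lambda-1|$. Thus applying $\Pi$ changes any fixed kernel value by at most $\sqrt{2/m}$ in expectation.

For $j\le m$, draw independent $\omega_j=\sqrt{2S_j}\,g_j$, with $g_j\sim N(0,I_m)$ and $S_j$ a copy of $S$. Then $\mathbb E\cos\langle\omega_j,w\rangle=\kappa(\|w\|_2^2)$ for every $w$. Release $\Pi$, the $\omega_j$, and the sums
$$c_j=\sum_{x\in X}\cos\langle\omega_j,\Pi x\rangle,\qquad s_j=\sum_{x\in X}\sin\langle\omega_j,\Pi x\rangle,$$
each perturbed by independent $\mathrm{Laplace}(4m/\varepsilon)$ noise. This is $\varepsilon$-DP by Fact 4.1. Using the perturbed sums, answer $y$ with
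$$\frac1{nm}\sum_j\big(c_j\cos\langle\omega_j,\Pi y\rangle+s_j\sin\langle\omega_j,\Pi y\rangle\big).$$

Given $\Pi$, the noiseless answer is an average of $m$ independent variables in $[-1,1]$, each with mean equal to the projected kernel average. Its expected deviation is therefore at most $1/\sqrt m$. The noise has standard deviation $4\sqrt{2m}/(\varepsilon n)\le8\alpha$. The three errors sum to at most $(\sqrt2+1+8)\alpha<11\alpha$.

Each data point or query is processed in time $O(d+m^2)$, which also bounds the space. ∎

## 8 Conclusion

The distance query theorem of Backurs et al. follows from the Fourier series of $|t|$ and the convergence of $\sum k^{-4/3}$, and this route gives the optimal additive error for $\ell_1$. We have not determined whether allowing a constant relative error can reduce the factor $d^{1.5}$, or whether the dependence on $\alpha$ for $\ell_2$ can be improved.
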